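# THE LATENCY AT WHICH RATE ENCODING MATCHES GAUSSIAN SMOOTHING IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rate encoding presents each of the $d$ pixels of an image to a spiking neural network as $T$ Bernoulli spikes. It is a form of randomized smoothing, but the certificate originally derived for it is far weaker than that of Gaussian smoothing. We study the least latency $T$ at which rate encoding reproduces every Gaussian-smoothed classifier of noise level $\sigma\le1$, to a fixed tolerance on the whole input cube, and so inherits its accuracy and its $l_2$ certificate. When $\sigma^2\log d$ is sufficiently large, we determine this latency to within one time step: it is the $(1-1/d)$-quantile of a Poisson variable with mean $1/(16\sigma^2)$. For all $d\ge2$ it is of order $\sigma^{-2}+\log d/\log(2+\sigma^2\log d)$. For fixed $\sigma$ and $d\to\infty$ the transition is abrupt. Two steps below the quantile there is a two-class problem that Gaussian smoothing certifies almost perfectly, although the spikes are independent of the label. In the same limit, the spike count has asymptotically the fewest levels of any encoder that treats pixels independently and achieves such a reproduction.

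## 1 INTRODUCTION

A spiking neural network (SNN) computes with binary events over $T$ time steps. The latency $T$ largely determines its cost in time and energy. A common way to supply a static image is rate encoding, in which a pixel of intensity $x$ fires with probability $x$ at every step. Sharmin et al. (2020) observed that rate-encoded networks resist adversarial perturbations, and that this resistance weakens as $T$ grows.

Mukhoty et al. (2024) explained the observation by viewing rate encoding as randomized smoothing. If the two largest class probabilities are $p_a$ and $p_b$, they certify the $l_1$ radius $(p_a-p_b)/(2T3^{T-1})$. They contrast this with Gaussian smoothing, which certifies $l_2$ balls of unbounded radius, and they leave open the treatment of other norms and the role of latency. Wu et al. (2024) compared means and covariances to argue that the two kinds of noise are conceptually equivalent.

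Both works lead to the same question. Does a classifier lose anything by receiving spikes in place of Gaussian noise, and how many time steps remove the loss? Matching variances suggests $T=1/(4\sigma^2)$, whatever the size of the image. We show that in high dimension the answer is different, and that it can be located almost exactly.

**Our Contributions:** Let $q_T$ be the probability that a Poisson variable of mean $1/(16\sigma^2)$ exceeds $T$. For $T\ge200/\sigma^2$, we prove that the worst-case error of reproducing a Gaussian-smoothed classifier, over all finite label sets, lies between $1-e^{-dq_T/10}$ and $2\sqrt{dq_T}$ (Theorem 1). The required latency therefore behaves like the maximum of $d$ independent Poisson variables. For $\sigma\le1$, this fixes it within one step when $\sigma^2\log d$ is large, and within constant factors otherwise.

The upper bound uses a single decoder, which reads the spike count of one pixel and does not depend on the classifier. A Gaussian-smoothed model can thus be moved to rate-encoded inputs without retraining, and it keeps its certificate up to the decoding error. A second decoder gives explicit bounds at the sizes of CIFAR-10 and ImageNet (Theorem 5). For fixed $\sigma$ and large $d$, we also show that the threshold is the same, within one step, for two classes. In that regime no other pixelwise encoder can use appreciably fewer output levels (Theorem 7).

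## 2 BACKGROUND AND RELATED WORK

**Spiking Neural Network:** We use the neuron model of Mukhoty et al. (2024), with unit threshold and zero initial state:

$$v_i[t]=\beta v_i[t-1]+\sum_j w_{ij}s_j[t]-s_i[t-1],\qquad s_i[t]=\mathbf 1\{v_i[t]>1\}.\tag{1}$$

The connections form an acyclic graph. As in that work, our main statements concern the encoding and allow arbitrary base classifiers. Lemma 6 returns to model (1).

**Randomized Smoothing:** Let $\mathcal Y$ be a finite label set and $f:\mathbb R^d\to\mathbb P(\mathcal Y)$ a measurable soft classifier. Its Gaussian smoothing is $g^\sigma(\mathbf x)=\mathbb E f(\mathbf x+\sigma\mathbf Z)$, where $\mathbf Z\sim N(0,I)$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For every class $y$,

$$g^\sigma(\mathbf x+\boldsymbol\delta)_y\ \ge\ \Phi\big(\Phi^{-1}(g^\sigma(\mathbf x)_y)-\|\boldsymbol\delta\|_2/\sigma\big)\tag{2}$$

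(Cohen et al., 2019; Salman et al., 2019). This inequality underlies certified classifiers at the scale of ImageNet (Carlini et al., 2023).

**Rate Encoding:** For $\mathbf x\in[0,1]^d$, let $\mathbf z\in\{0,1\}^{T\times d}$ have independent entries $z_{t,i}\sim Ber(x_i)$. A base classifier $\tilde f:\{0,1\}^{T\times d}\to\mathbb P(\mathcal Y)$ gives the smooth classifier $g_T(\mathbf x)=\mathbb E\tilde f(\mathbf z)$. Each component of $g_T$ is a polynomial of degree at most $T$ in each pixel. A pixel of intensity $x$ has spike count $k$ with probability

$$b_k(x)=\binom Tk x^k(1-x)^{T-k}.$$

These functions form the Bernstein basis of the polynomials of degree at most $T$.

**Comparison of Noise Models:** Simulating one noise model from another without knowing the parameter is the subject of deficiency theory (Le Cam, 1964). The classical comparisons of counts with Gaussians (Carter, 2002; Brown et al., 2004) have errors polynomial in $1/T$, so applying them pixel by pixel requires latency polynomial in $d$. Rejection kernels turn Bernoulli variables into Gaussians when the parameter takes two values (Brennan et al., 2018). Lou et al. (2024; 2025) treat continuous parameters for uniform, Laplace, Erlang and Gaussian sources. We borrow their device of constructing a signed kernel and removing its negative part. Nacu & Peres (2005) simulate coins of analytic bias with exponential tails. To our knowledge, none of these works identifies the threshold studied here.

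## 3 GAUSSIAN SMOOTHING USING RATE ENCODING

### 3.1 THE REQUIRED LATENCY

**Definition 1.** *The error of rate encoding relative to Gaussian smoothing is*

$$\Delta(d,\sigma,T)=\sup_{\mathcal Y,\,f}\ \inf_{\tilde f}\ \sup_{\mathbf x\in[0,1]^d}\mathrm{TV}\big(g^\sigma(\mathbf x),g_T(\mathbf x)\big),$$

*where* $\mathrm{TV}$ *is total variation distance. The required latency $T^*(d,\sigma,\eta)$ is the least $T\ge1$ with $\Delta\le\eta$.*

A base classifier may ignore time steps, so $\Delta$ is nonincreasing in $T$.

A *decoder* is a list of probability distributions $K(\cdot\,|\,k)$ on $\mathbb R$, one for each count $k=0,\dots,T$. It is applied independently to all pixels. It has *error $\eta$* if, for every $\mathbf x\in[0,1]^d$, the law of its output is within $\eta$ of $N(\mathbf x,\sigma^2I)$ in total variation. Feeding that output to $f$ defines the *decoded classifier* $g_T$, and shows that $\Delta\le\eta$.

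Throughout the paper,

$$\mu=\frac1{16\sigma^2},\qquad q_T=e^{-\mu}\sum_{j>T}\frac{\mu^j}{j!},\qquad M=\min\{T\ge0: dq_T\le1\}.$$

**Theorem 1.** *For every $d\ge1$, $\sigma>0$ and integer $T\ge200/\sigma^2$,*

$$1-e^{-dq_T/10}\ \le\ \Delta(d,\sigma,T)\ \le\ 2\sqrt{dq_T}.\tag{3}$$

*The upper bound is attained by a decoder.*

**Corollary 1.** *Fix $\eta\in(0,1/2)$, and let $\sigma\le1$ and $d\ge2$. There is a constant $C_\eta$ such that*

$$|T^*-M|\le1\qquad\text{whenever }\ \sigma^2\log d\ge C_\eta .$$

*Without this last condition, and with constants depending only on $\eta$,*

$$T^*=\Theta\Big(\frac1{\sigma^2}+\frac{\log d}{\log(2+\sigma^2\log d)}\Big).$$

The proof of Theorem 1 rests on writing the Gaussian density as a square. Put $2x-1=\cos\theta$ with $\theta\in[0,\pi]$. Subtract $1/2$ from a noisy pixel and divide by $\sigma$. The result has density $Q_x(u)=\varphi(u-2\sqrt\mu\cos\theta)$, and all proofs use this coordinate. Let

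$$D_u(z)=e^{\sqrt\mu\,uz-\mu z^2/2}=\sum_{j\ge0}h_j(u)z^j,\qquad h_j=\frac{\mu^{j/2}}{j!}He_j,$$

where $He_j$ are the monic Hermite polynomials. Since $\cos2\theta=2\cos^2\theta-1$,

$$Q_x(u)=e^{-\mu}\varphi(u)\,|D_u(e^{i\theta})|^2.\tag{4}$$

This identity is familiar from the photon-number expansion of a coherent state (Glauber, 1963). We truncate inside the square:

$$D_{u,T}(z)=\sum_{j\le T}h_j(u)z^j,\qquad \tilde Q_x(u)=\frac{e^{-\mu}\varphi(u)}{1-q_T}\,|D_{u,T}(e^{i\theta})|^2.$$

The following three lemmas, and Corollary 1, are proved in the appendix.

**Lemma 2.** *For all $\sigma$ and $T$, the function $\tilde Q_x(u)$ is a probability density in $u$ and a polynomial of degree at most $T$ in $x$. Moreover, $\int(Q_x\tilde Q_x)^{1/2}du\ge\sqrt{1-q_T}$.*

We may therefore write $\tilde Q_x(u)=\sum_kS(u|k)b_k(x)$. Integrating in $u$ and using uniqueness of Bernstein coefficients gives $\int S(u|k)\,du=1$. So $S$ would be a decoder if it were nonnegative. We write $S_+$ and $S_-$ for its positive and negative parts.

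**Lemma 3.** *If $T\ge200/\sigma^2$, then $\int S_-(u|k)\,du\le q_T$ for every $k$.*

The lower bound uses a statistic that detects the first discarded term.

**Lemma 4.** *If $T\ge200/\sigma^2$, there are a compact interval $G$ and a function $\psi(\theta,u)$, continuous on $[0,\pi]\times G$ and zero for $u\notin G$, such that:*

1. *$|\psi|\le1/10$;*
2. *$\int_0^\pi\psi(\theta,u)P(\cos\theta)\,d\theta=0$ for every $u$ and every polynomial $P$ of degree at most $T$;*
3. *if $\theta$ is uniform on $[0,\pi]$ and $u\sim Q_x$ given $\theta$, then $\mathbb E\psi\ge0.9\,q_T$ and $\mathbb E\psi^2\le\mathbb E\psi$.*

*Proof of Theorem 1.* For any integrable $S$ with $\int S=1$, the probability density $K=S_+/\int S_+$ satisfies

$$\tfrac12\|K-S\|_1\le\tfrac12\|K-S_+\|_1+\tfrac12\|S_-\|_1=\int S_-.\tag{5}$$

Apply this to each $S(\cdot|k)$. By Lemma 3, the resulting decoder produces a law within $dq_T$ of $\prod_i\tilde Q_{x_i}$.

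The affinity $\rho=\int\sqrt{pp'}$ of two densities is multiplicative over products and satisfies $1-\rho\le\mathrm{TV}\le\sqrt{1-\rho^2}$. Hence Lemma 2 gives

$$\mathrm{TV}\Big(\prod_i\tilde Q_{x_i},\prod_iQ_{x_i}\Big)\le\sqrt{1-(1-q_T)^d}\le\sqrt{dq_T}.$$

The decoder has error at most $\min\{1,\,dq_T+\sqrt{dq_T}\}\le2\sqrt{dq_T}$.

For the lower bound, draw $\theta_1,\dots,\theta_d$ independently and uniformly, and let $\mathbf x$ be the corresponding image. Let $f$ round each coordinate $u_i\in G$ to a finite grid in $G$, and send each $u_i\notin G$ to one fixed point outside $G$. The labels are the rounded vectors $\mathbf y$. Set

$$L(\boldsymbol\theta,\mathbf y)=\prod_{i=1}^d\big(1+\tfrac12\psi(\theta_i,y_i)\big)>0.$$

Let $\mathbb E_\sigma$ refer to drawing $\mathbf y$ from $g^\sigma(\mathbf x)$. Let $\mathbb E_T$ refer to drawing it from an arbitrary rate-encoded classifier $g_T(\mathbf x)$.

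Each $g_T(\mathbf x)_{\mathbf y}$ has degree at most $T$ in each $\cos\theta_i$. When $L$ is expanded, property 2 removes every term that contains a factor $\psi$. Thus $\mathbb E_TL=1$.

For one Gaussian pixel, properties 1 and 3 give

$$\mathbb E\frac1{1+\psi/2}\le1-\frac{\mathbb E\psi}2+\frac{\mathbb E\psi^2}{4\cdot0.95}\le1-\frac{q_T}5.$$

By bounded convergence, as the grid is refined, $\mathbb E_\sigma L^{-1}$ tends to a limit that is at most $e^{-dq_T/5}$.

By Cauchy–Schwarz, the affinity of the two joint laws of $(\boldsymbol\theta,\mathbf y)$ is at most $(\mathbb E_TL\cdot\mathbb E_\sigma L^{-1})^{1/2}$. Their total variation distance is the average over $\boldsymbol\theta$ of $\mathrm{TV}(g^\sigma(\mathbf x),g_T(\mathbf x))$. Hence, for every $\tilde f$, this average is at least $1-(\mathbb E_\sigma L^{-1})^{1/2}$. Refining the grid proves (3). $\square$

### 3.2 AN EXPLICIT DECODER AND ITS APPLICATION TO SNN

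The hypothesis of Theorem 1 excludes the latencies used on current datasets. A different decoder, which is not sharp, works at every latency.

**Theorem 5.** *For all $d,T\ge1$, $\sigma>0$ and $\ell\ge0$, there is a decoder with error at most*

$$d\Big(2\Phi(-\ell)+3^{-T-1}\exp\Big(\frac3{2\sigma^2}+\frac\ell\sigma\Big)\Big).$$

Take $\sigma=0.5$. The error is below $0.006$ for $d=3072$ at $T=26$, using $\ell=5$. It is also below $0.006$ for $d=150528$ at $T=31$, using $\ell=6$. These are the input sizes of CIFAR-10 and ImageNet.

In model (1), decoding costs no additional time steps.

**Lemma 6.** *Suppose $f$ rounds each coordinate to one of $B$ values and applies a threshold circuit with $s$ gates to the one-hot codes of these values. For any decoder, a label with law $g_T(\mathbf x)$ is produced at step $T$ by a network (1) with $\beta=1$ and $s+O(dTB)$ neurons. The network uses $O(dTB)$ auxiliary rate-encoded inputs of constant intensity.*

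Both proofs are in the appendix.

### 3.3 PREDICTION AND CERTIFIED ROBUSTNESS

**Corollary 2.** *Let $g_T$ be a decoded classifier whose decoder has error $\eta$, and suppose $g_T(\mathbf x)_a\ge\underline{p_a}>1/2+\eta$. Then $g_T$ predicts $a$ at every $\mathbf x+\boldsymbol\delta\in[0,1]^d$ with*

$$\|\boldsymbol\delta\|_2<\sigma\big(\Phi^{-1}(\underline{p_a}-\eta)-\Phi^{-1}(\tfrac12+\eta)\big).\tag{6}$$

*Proof.* We have $g^\sigma(\mathbf x)_a\ge\underline{p_a}-\eta$. By (2), $g^\sigma(\mathbf x+\boldsymbol\delta)_a>1/2+\eta$. Hence $g_T(\mathbf x+\boldsymbol\delta)_a>1/2$. $\square$

The Monte Carlo procedures of Cohen et al. (2019) and Mukhoty et al. (2024) apply, with (6) as the returned radius. For $\sigma=0.5$, $\eta=0.006$ and $\underline{p_a}=0.95$, the radius exceeds $0.78$, compared with $0.82$ for Gaussian smoothing itself. The bound (6) depends on the latency only through $\eta$, so it does not shrink as $T$ grows. It concerns networks that contain the decoder, whereas the certificate of Mukhoty et al. (2024) covers every base classifier.

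## 4 TWO CLASSES AND OTHER ENCODINGS

The lower bound in Theorem 1 uses many labels and is specific to rate encoding. We now address both points by moment matching, a standard method for statistical lower bounds (see Cai & Low, 2011).

An *encoder with $N$ levels* is a Markov kernel from $[0,1]$ to a set of $N$ symbols. It is applied independently to each pixel and shares no randomness with the classifier. The spike count is such an encoder, with $N=T+1$. It carries all the information in the spike train, since the positions of the spikes are uniform given the count. The same holds if the firing probability is any function of the intensity. Time-to-first-spike encoding over $T$ steps also has $T+1$ levels, with or without noise.

Call a two-class distribution of $(\mathbf x,y)$, with equally likely labels, *$\varepsilon$-separating* for an encoder if:

- the encoded image is independent of $y$; and
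- some Gaussian-smoothed classifier has $\mathbb E\,g^\sigma(\mathbf x)_y\ge1-\varepsilon$.

On such a distribution, every classifier of the encoded image gives the correct class mean probability exactly $1/2$. For $\varepsilon<1/4$, Markov's inequality and (2) show that $g^\sigma$ certifies a fraction $1-\sqrt\varepsilon$ of the inputs at radius $\sigma\Phi^{-1}(1-\sqrt\varepsilon)$.

**Theorem 7.** *Let $T\ge1$ and $N=T+1$.*

*(a) If $N\ge1/(2\sigma^2)$, rate encoding has an $\varepsilon$-separating distribution with*

$$\varepsilon=\exp\Big(-\frac{dq_T\,e^{-1/(4\sigma^2)}}{6\sqrt N}\Big).$$

*(b) Every encoder with $N$ levels has an $\varepsilon$-separating distribution with*

$$\varepsilon=\frac{4N^2e^{2\sqrt N/\sigma}}{dq_T}.$$

**Corollary 3.** *Fix $\sigma>0$ and let $d\to\infty$. Then $M\sim\log d/\log\log d$, and:*

1. *at latency $M+1$, rate encoding has $\Delta\to0$;*
2. *at latency $M-2$, it has an $\varepsilon$-separating distribution with $\varepsilon\to0$;*
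3. *every encoder with at most $M-\sqrt M$ levels has an $\varepsilon$-separating distribution with $\varepsilon\to0$.*

The proofs are in the appendix.

## 5 DISCUSSIONS

At a fixed noise level, rate encoding gives up nothing to Gaussian smoothing once the latency reaches about $\log d/\log\log d$, and just below that point it can lose all information about the label. The obstruction is that $T$ spikes reveal only $T$ moments of a distribution of intensities. Gaussian noise reveals all of them faintly, and many pixels amplify a faint signal.

The one-step formula is a high-dimensional statement. The constant $200$ makes $C_\eta$ large, so for present image sizes the usable upper bound is Theorem 5. When $\sigma^2\log d$ is bounded, we determine $T^*$ only up to constant factors. The upper bound in Theorem 1 uses its hypothesis only to control the negative coefficients in Lemma 3, which is where an improvement would have to be made. We report no experiments, and whether ordinary training finds networks as good as the decoded ones remains open.

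## A APPENDIX

We write $N=T+1$, $m=2x-1=\cos\theta$ and $\tau=4\mu=1/(4\sigma^2)$, so that $Q_x$ is the density of $N(\sqrt\tau\,m,1)$. The Poisson tails satisfy

$$q_{T+1}\le\frac{\mu}{T+2}\,q_T,\qquad e^{-\mu}\Big(\frac\mu N\Big)^N\le q_T\le\frac{\mu^N}{N!}\le\Big(\frac{e\mu}N\Big)^N.\tag{7}$$

Write $\cos j\theta=\sum_lt_{j,l}m^l$ for the Chebyshev polynomials. Their three-term recurrence gives, by induction,

$$\sum_l|t_{j,l}|R^l\le(2R+1)^j\qquad(R>0).\tag{8}$$

**Proof of Lemma 2.** The $h_j$ are real, so

$$|D_{u,T}(e^{i\theta})|^2=\sum_{j,l\le T}h_j(u)h_l(u)\cos\big((j-l)\theta\big).\tag{9}$$

This has degree at most $T$ in $m$. Hermite orthogonality gives $\int h_jh_l\varphi=\mathbf 1\{j=l\}\mu^j/j!$. Thus, on the unit circle,

$$\int\varphi\,|D_{u,T}|^2du=\int\varphi\,D_u\overline{D_{u,T}}\,du=e^\mu(1-q_T).$$

The first integral shows that $\tilde Q_x$ has mass one. Together with (4), the second gives

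$$\int(Q_x\tilde Q_x)^{1/2}du=\frac{e^{-\mu}}{\sqrt{1-q_T}}\int\varphi\,|D_u||D_{u,T}|\,du\ge\sqrt{1-q_T}.\qquad\square$$

**Estimates for Lemmas 3 and 4.** Suppose $T\ge200/\sigma^2$. Then $N\ge2$ and $r=N/\mu\ge3200$. Put $u_0=N/(12\sqrt\mu)$ and $G=[-u_0,u_0]$.

For $u\in G$ we have

$$\big|\log|D_u(z)|\big|\le N\Big(\frac{|z|}{12}+\frac{|z|^2}{6400}\Big).$$

Applying Cauchy's estimate on $|z|=10$, and using the same inequality on $|z|\le5/2$, we obtain

$$|h_j(u)|\le e^{0.85N}10^{-j},\qquad|D_u(z)|\ge e^{-0.21N}\qquad(u\in G,\ |z|\le5/2).\tag{10}$$

We will use that $e^{0.85+0.21}<3$.

For all real $u$, taking absolute values in the exponential series gives

$$\sum_j|h_j(u)|\le e^{\sqrt\mu|u|+\mu/2}.\tag{11}$$

Let $w_N=e^{-\mu}\mu^N/N!$, so that $w_N\ge(e^{-1/r}/r)^N$. Since $u_0\ge2\sqrt\mu$, and $2\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$,

$$\int_{\mathbb R\setminus G}\varphi(u)e^{2\sqrt\mu|u|}du=2e^{2\mu}\Phi(2\sqrt\mu-u_0)\le\exp\Big(-\frac{Nr}{288}+\frac N6\Big)\le4^{-N}w_N.\tag{12}$$

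The last step uses $r/288\ge1/6+1/r+\log(4r)$, which holds for $r\ge3200$.

**Proof of Lemma 3.** First let $u\in G$. For $|z|\le5/2$, (10) gives

$$\frac{|D_u(z)-D_{u,T}(z)|}{|D_u(z)|}\le3^N\sum_{j\ge N}4^{-j}=\frac43\Big(\frac34\Big)^N<1.$$

So $D_{u,T}$ has no zero in this disc.

The polynomial (9) extends to complex $m=(z+1/z)/2$ as $P(m)=D_{u,T}(z)D_{u,T}(1/z)$. If $|m|\le1$, both $|z|$ and $|1/z|$ are at most $1+\sqrt2<5/2$. Hence $P$ has no zero in the closed unit disc, and

$$P(m)=P(0)\prod_j(1-\zeta_jm),\qquad P(0)>0,\quad|\zeta_j|<1.$$

Such a polynomial has nonnegative Bernstein coefficients, by an observation of Lorentz (see Erdélyi & Szabados, 1988). We recall the argument. We have $1-\zeta m=(1-\zeta)x+(1+\zeta)(1-x)$, whose coefficients are positive when $\zeta$ is real. A conjugate pair contributes

$$|1-\zeta|^2x^2+2(1-|\zeta|^2)\,x(1-x)+|1+\zeta|^2(1-x)^2.$$

Multiply these factors together, and multiply by a power of $x+(1-x)$ to reach degree $T$. This shows that $S(u|k)\ge0$ for $u\in G$.

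Now let $u$ be arbitrary. For $l\le T$, the monomial $m^l$ is the mean of a product of $l$ signs $2z_t-1$. Its Bernstein coefficients are the conditional means of this product given the count, so they lie in $[-1,1]$. By (8), those of $\cos j\theta$ are bounded by $3^T$ for $j\le T$. Equations (9) and (11) give

$$|S(u|k)|\le\frac{3^T}{1-q_T}\,\varphi(u)e^{2\sqrt\mu|u|}.$$

Markov's inequality gives $q_T\le\mu/N\le1/2$. Integrating outside $G$ with (12), we get $\int S_-\le2\cdot3^T4^{-N}w_N\le q_T$. $\square$

**Proof of Lemma 4.** Define

$$\psi(\theta,u)=\mathbf 1_G(u)\,h_N(u)\,\mathrm{Re}\frac{e^{iN\theta}}{D_u(e^{i\theta})}.$$

By (10), $|\psi|\le(3/10)^N\le1/10$, which is property 1.

The function $1/D_u$ is entire and has real Taylor coefficients. So $\psi(\cdot,u)$ is an absolutely convergent cosine series whose frequencies are all at least $N$. This gives property 2.

For property 3, note that

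$$|D_u(e^{i\theta})|^2\,\mathrm{Re}\frac{e^{iN\theta}}{D_u(e^{i\theta})}=\sum_jh_j(u)\cos\big((N-j)\theta\big),$$

which has average $h_N(u)$ over $\theta$. By (4),

$$\mathbb E\psi=e^{-\mu}\int_Gh_N^2\varphi\,du.$$

Since $\psi^2|D_u|^2\le\mathbf 1_Gh_N^2$, we also have $\mathbb E\psi^2\le\mathbb E\psi$.

With $\mathbb R$ in place of $G$, the last display would equal $w_N$. By (11) and (12), the part outside $G$ is at most $w_N/16$. Finally, (7) gives $w_N=q_T-q_{T+1}\ge(1-1/r)q_T$. Hence $\mathbb E\psi\ge0.9\,q_T$. $\square$

**Proof of Corollary 1.** Put $\Lambda=\sigma^2\log d$, and note that $\mu\ge1/16$. The bounds on $q_T$ in (7) show that, uniformly as $\Lambda\to\infty$,

$$M/\mu\to\infty,\qquad M\sim\log d/\log\Lambda.$$

In particular, $M-2\ge200/\sigma^2$ for large $\Lambda$. The first inequality in (7) and the definition of $M$ give

$$dq_{M+1}\le\mu/M,\qquad dq_{M-2}\ge M/\mu.\tag{13}$$

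For $\Lambda\ge C_\eta$, Theorem 1 therefore gives $\Delta\le\eta$ at latency $M+1$ and $\Delta>\eta$ at latency $M-2$. This proves both claims in that range.

If $\Lambda<C_\eta$, the claimed order is $\sigma^{-2}$. For $T\ge200/\sigma^2$, (7) gives $dq_T\le\exp(C_\eta/\sigma^2-T)$. So Theorem 1 yields $T^*=O(\sigma^{-2})$.

For the reverse bound, choose $a>0$ with $\Phi(a)=3/4+\eta/2$. If $a\sigma>1/2$, then $T^*\ge1>1/(4a^2\sigma^2)$. Otherwise, let $f$ threshold the first pixel at $1/2$, and compare two images that differ only in having $x_1=1/2\pm a\sigma$. Any $g_T$ within $\eta$ of $g^\sigma$ changes by at least $1/2-\eta$ between these images. Pinsker's inequality, applied to each image against $x_1=1/2$, bounds this change by $\sqrt{8T}\,a\sigma$. Hence $T^*=\Omega(\sigma^{-2})$. $\square$

**Proof of Theorem 5.** Let $\lambda=\tau+\ell\sqrt\tau$, and define $c_{a,b}$ by

$$\varphi(u)\exp\Big((\lambda+\sqrt\tau u)s+(\lambda-\sqrt\tau u)t+2\tau st-\lambda-\frac\tau2\Big)=\sum_{a,b\ge0}c_{a,b}(u)s^at^b.\tag{14}$$

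At $(s,t)=(x,1-x)$ the left side is $Q_x(u)$, because $4x(1-x)=1-m^2$. For general $s,t$, its integral in $u$ is

$$\exp\Big(\lambda(s+t-1)+\frac\tau2\big((s+t)^2-1\big)\Big)=\mathbb E(s+t)^W.$$

Here $W=W_1+2W_2$, where $W_1,W_2$ are independent Poisson variables with means $\lambda$ and $\tau/2$. Thus $\int c_{a,b}=\Pr(W=a+b)\binom{a+b}a$.

Suppose first that unlimited time steps are available. Draw $W$ and read $W$ steps. The probability of seeing $a$ ones and $b$ zeros is $x^a(1-x)^b\int c_{a,b}$. The signed densities $c_{a,b}/\int c_{a,b}$ therefore average exactly to $Q_x$.

By (14), these densities are nonnegative for $|u|\le\sqrt\tau+\ell$. For $u=\sqrt\tau+\ell+v$ with $v>0$, put $w=2\sqrt\tau(1-x)\ge0$. Replacing the coefficient of $t$ in (14) by its absolute value gives

$$\sum_{a,b}|c_{a,b}(u)|x^a(1-x)^b\le\varphi(\ell+v+w)e^{vw}\le\varphi(\ell+v).$$

The case of negative $u$ is symmetric. So the expected negative mass is at most $2\Phi(-\ell)$. By (5), sampling from the normalized positive part has error at most $2\Phi(-\ell)$.

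With only $T$ steps, output $0$ when $W>T$. This event has probability at most

$$3^{-T-1}\,\mathbb E3^W=3^{-T-1}e^{2\lambda+4\tau},\qquad 2\lambda+4\tau=\frac3{2\sigma^2}+\frac\ell\sigma.$$

The procedure is a decoder, because a spike train can be resampled from its count. Summing the errors over the pixels completes the proof. $\square$

**Proof of Lemma 6.** An input of intensity $1$ with weight $1/(T-\frac12)$ drives a clock neuron that first fires at step $T$.

Give a neuron weight $1/(T+1)$ from an input and weight $1-(j-\frac12)/(T+1)$ from the clock. It is silent before step $T$, and it fires at step $T$ exactly when the count of that input is at least $j$. With $j=1$ and an auxiliary input of intensity $1-(1-p)^{1/T}$, this produces an independent coin of any bias $p$.

Neurons downstream of these receive nothing before step $T$. At that step they act as arbitrary threshold gates, with the clock supplying the bias.

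A distribution on $B$ values can be sampled as the index of the first success among $B$ independent coins with suitable biases. Provide such coins for each pixel and each count $k$, for the rounded version of $K(\cdot|k)$. One gate for each pair $(k,b)$ tests whether the count is $k$ and its first successful coin is $b$. Disjunctions over $k$ give the one-hot input of the circuit. $\square$

**Proof of Theorem 7.** In both parts, the pixels are independent and identically distributed given the label. The base classifier averages a statistic $F(u_i)$ over the pixels and compares the average with the midpoint of its two class means.

(a) Give $\theta$ the density $(1\pm\cos N\theta)/\pi$ on $[0,\pi]$, according to the label. The two laws agree on polynomials of degree at most $T$ in $x$. Hence the spikes are independent of the label.

Take $F(u)=\cos(\sqrt N u-N\pi/2)$ and $\omega=\sqrt{N\tau}$. Given $\theta$, the mean of $F$ is $e^{-N/2}\cos(\omega\cos\theta-N\pi/2)$. The Bessel function $J_N$ satisfies

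$$\frac1\pi\int_0^\pi e^{i\omega\cos\theta}\cos N\theta\,d\theta=i^NJ_N(\omega).$$

So the two class means differ from their midpoint by $\pm s$, where $s=e^{-N/2}J_N(\omega)$.

The positive zeros $j_k$ of $J_N$ satisfy (Watson, 1944, Chapter XV)

$$j_k>N,\qquad\sum_kj_k^{-2}=\frac1{4(N+1)},\qquad J_N(\omega)=\frac{(\omega/2)^N}{N!}\prod_k\Big(1-\frac{\omega^2}{j_k^2}\Big).$$

By hypothesis, $\omega^2/j_k^2\le\tau/N\le1/2$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, the product is at least $e^{-\tau/2}$. Using $N!\le e\sqrt N(N/e)^N$ and (7),

$$s^2\ge e^{-\tau}\,\frac{\mu^N}{N!}\cdot\frac{(N/e)^N}{N!}\ge\frac{e^{-\tau}q_T}{e\sqrt N}.$$

Hoeffding's inequality bounds the error in either class by $e^{-ds^2/2}$, which proves (a).

(b) Let $E(k|x)$ be the encoder. There is a nonzero function $A(\theta)=\sum_{j=0}^Na_j\cos j\theta$ with $\int_0^\pi A(\theta)E(k|x)\,d\theta=0$ for every symbol $k$, since these are $N$ equations in $N+1$ unknowns. Summing over $k$ gives $a_0=0$.

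Normalize so that $\pi^{-1}\int_0^\pi|A|=2$, and use $A_+/\pi$ and $A_-/\pi$ as the class densities of $\theta$. The encoded image is then independent of the label. Since $\sum_j|a_j|\ge2$, some $j\in\{1,\dots,N\}$ has $|a_j|\ge2/N$. For this $j$, the class means of $\cos j\theta$ differ by $|a_j|/2\ge1/N$.

Take $F=\sum_lt_{j,l}\tau^{-l/2}He_l$. The expansion $He_l(Z+c)=\sum_i\binom lic^iHe_{l-i}(Z)$ shows that, for $u\sim Q_x$,

$$\mathbb E\,He_l(u)=(\sqrt\tau\,m)^l,\qquad\mathbb E\,He_l(u)^2=l!\sum_i\binom li\frac{(\tau m^2)^i}{i!}\le l!\,e^{2\sqrt{l\tau}}.$$

In particular, $F$ has mean $\cos j\theta$.

Put $R=\sqrt{N/(e\tau)}$. For $l\le N$ we have $l!\le N!(e/N)^{N-l}$, and so $\sqrt{l!/\tau^l}\le\sqrt{N!/\tau^N}\,R^{l-N}$. The triangle inequality and (8) give, for every $x$,

$$(\mathbb EF^2)^{1/2}\le e^{\sqrt{N\tau}}\sqrt{\frac{N!}{\tau^N}}\Big(2+\frac1R\Big)^N\le e^{2\sqrt{N\tau}}\sqrt{\frac{N!}{\mu^N}}.$$

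By (7), the variance of $F$ in either class is at most $e^{2\sqrt N/\sigma}/q_T$. Chebyshev's inequality for the average over $d$ pixels, at distance $1/(2N)$, proves (b). $\square$

**Proof of Corollary 3.** For fixed $\sigma$, the asymptotic value of $M$ and the bounds (13) follow from (7). Theorem 1 then gives the first claim. Theorem 7(a) gives the second, with $\varepsilon\le\exp(-c_\sigma\sqrt M)$ for some $c_\sigma>0$.

For the third claim, add unused symbols so that the encoder has $N=\lfloor M-\sqrt M\rfloor$ levels. Iterating the first inequality in (7) gives, for large $d$,

$$dq_{N-1}\ge dq_{M-1}\,(N/\mu)^{M-N}\ge(N/\mu)^{\sqrt M}.$$

This grows faster than $N^2e^{2\sqrt N/\sigma}$, so $\varepsilon\to0$ in Theorem 7(b). $\square$
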